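# Guiding Decisions Without Learning the Objective: Minimax Regret of Gibbs-Fitted Neural Networks Under Two-Sided Growth

Claude

*Autonomous unpublished manuscript*

A common way to make data-driven decisions is to regress past costs on covariates and decisions with a neural network, and then minimize the fitted function. Guarantees for this approach usually require the whole objective to be learnable. We show that it is enough for the *solution* to be simple. Suppose that the $N$ samples are i.i.d. and bounded, that past decisions in $[-1,1]^d$ have an unknown conditional density bounded below, and that the cost rises from its minimum like the $p$-th power of the distance, up to constant factors. Suppose also that networks of description length $s$ approximate the optimal value within $\epsilon$ and the optimal decision within $\epsilon^{1/p}$. We draw one network from a size-penalized Gibbs distribution for the squared loss and minimize it by a random grid search. The expected regret is $O\big(\epsilon+((s+\log^2N)/N)^{p/(2p+d)}\big)$, without knowledge of $s$ or $\epsilon$. For a range of problem constants and $\log^2N\lesssim s\le N$, no method has a better worst-case rate, while every estimator of the objective has worst-case error bounded away from zero. The results are statistical: we do not provide an efficient sampler.

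*Key words:* neural networks; data-driven optimization; Gibbs posterior; minimax regret

## 1. Introduction

A decision maker sees a covariate $X_0$ and would like to solve

$$\min_{z\in\mathcal Z} f_*(X_0,z),\qquad f_*(x,z)=\mathbb E[Y\mid X=x,Z=z].\tag{1}$$

The function $f_*$ is unknown. The only evidence about it is a record $\{(X^i,Z^i,Y^i)\}_{i=1}^N$ of past covariates, decisions and costs, and the rule that produced the past decisions is also unknown. We call $f_*$ the *objective*. We call the minimizer $z^*(x)$ together with the minimum $v^*(x)$ the *solution*.

Chen et al. (2023) approach (1) by fitting a neural network to the record and optimizing it over $z$, a framework that they name DONN. In each of their three applications, the solution can be much simpler than the objective.

**Example 1 (Newsvendor).** The cost curve encodes the conditional demand distribution over the whole range of order quantities. The solution consists of one quantile and one expected cost.

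**Example 2 (Personalized Pricing).** The response to a deep discount may depend on many customer features that have no effect near the best price. Such features complicate the objective but do not enter the solution.

**Example 3 (Call Center Staffing).** In the approximations of Zeltyn and Mandelbaum (2005), a critically loaded system depends on the patience distribution only through its density at zero. An understaffed system depends on much more of that distribution. The objective covers both regimes, even when the optimum always lies in the first.

The squared loss treats all of these decisions alike, so a two-step method appears bound to pay for the whole objective. The guarantee of Chen et al. (2023, Proposition 3) has this form. If the fit has mean squared error $\delta_N$, the loss at a given covariate is at most of order $\delta_N^{1/(2(d_X+d+2))}$, where $d_X$ and $d$ are the dimensions of the covariate and the decision. The bound involves the Lipschitz constant of the fitted network, and its authors note that it does not establish convergence. Yet in their newsvendor experiment, the two-step method matches a network trained directly on decision cost.

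We ask whether fitting the objective really requires paying for its complexity. We study the following version of the two steps.

1. Draw one network from the Gibbs distribution of the ordinary squared loss, with a penalty on network size.
2. Given $X_0$, minimize that network over a sequence of shrinking, randomly shifted grids.

The paper makes three contributions.

First, we prove a *corridor theorem* for bounded i.i.d. data (Theorem 1). If two networks bracket the objective, with a margin proportional to the distance between them, then the fitted network also lies between them, up to a remainder. The remainder depends on the sizes of these two networks. It does not depend on the size of the fitted network or on how the objective behaves inside the bracket. The procedure is never told the bracket.

Second, we bound regret by the complexity of the solution alone (Theorem 2). Assume that past decisions have a density bounded below and that the cost has two-sided growth of order $p$ around its minimum. If the solution has a description of length $s\ge\log^2N$ and accuracy $\epsilon$, then the regret averaged over covariates is at most of order

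$$\epsilon+(s/N)^{p/(2p+d)}.\tag{2}$$

The objective need not be continuous, and no Lipschitz constant appears.

Third, for $s\le N$ and a range of the constants in these assumptions, we show that (2) is the minimax rate (Theorem 3). No integrated or end-to-end method improves on it by more than a constant factor. On the same class, the worst-case generalization error of every estimator stays bounded away from zero, so (2) cannot be derived from a generalization bound.

## 2. Related Work

Three lines of research bear on our results. The first concerns estimation followed by optimization. Elmachtoub and Grigas (2022) advocate training on decision cost, whereas Hu et al. (2022) obtain fast rates for plug-in decisions under a well-specified model. Brandfonbrener et al. (2021), Chen et al. (2023) and Hong et al. (2026) bound regret through the accuracy of the fitted objective. Policy learning can dispense with an accurate objective, but it then relies on a known or estimable historical policy (Kallus and Zhou 2018, Athey and Wager 2021). Zhan et al. (2022) model only an optimal value function and a density ratio, and that ratio involves the historical policy. We need neither the objective nor the historical policy to be learnable.

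The second line concerns misspecification. Liu et al. (2023) study linear bandits in which the model error at a decision is proportional to its suboptimality. Proposition 1 below uses a related notion of relative accuracy. The closest predecessor of Theorem 1 is due to Amortila et al. (2024). Given a finite class that contains a uniform approximation of the regression function, they design a min–max estimator that rarely leaves a band of constant width around that function. They also show that least squares over the class can fail to do so. We obtain a guarantee of this kind from the unmodified squared loss, and it holds for every variable-width band that networks can describe.

The third line supplies our techniques. Błasiok et al. (2023) observe that a network with near-optimal population loss cannot be improved by appending a small network, and they deduce multicalibration. We borrow this idea of appending a correction. Their analysis does not address sample complexity, which is the main difficulty here. Kim and Perdomo (2023) construct predictors that support many decision problems by explicit auditing. Schmidt-Hieber and Zamolodtchikov (2024) and Peng (2026) perturb a least-squares fit locally to obtain uniform error bounds for regular regression functions.

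Gibbs estimators and size priors on networks are standard (Catoni 2007, Polson and Ročková 2018). So are leave-one-out arguments and the insensitivity of a Gibbs distribution to one observation (Bousquet and Elisseeff 2002, McSherry and Talwar 2007). Our new step bounds the influence of an observation by the local width of the corridor, so that a proportional margin absorbs it. The lower bound combines Assouad's method (Tsybakov 2009) with the idea, due to Robins and Ritov (1997), that a sufficiently irregular covariate effect acts like an unobserved confounder.

## 3. The Gibbs Fit-and-Search Framework

This section specifies the networks, the fit and the search. Throughout, $N\ge2$, $\|\cdot\|$ is the Euclidean norm, and $t^+=\max\{t,0\}$. Unless stated otherwise, $\mathcal Z=[-1,1]^d$.

Fix a continuous activation function $\sigma$ with $\sup_t|\sigma(t)-t^+|\le1$. ReLU, Swish and softplus all qualify. The property that we use is

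$$|\sigma(Qt)/Q-t^+|\le 1/Q\qquad\text{for all }t\in\mathbb R,\ Q>0.\tag{3}$$

A *network* is a finite list of nodes. Each node takes a rational linear combination of earlier nodes and of the inputs $1,z_1,\dots,z_d,x_1,\dots,x_{d_X}$. It returns either that combination or its image under $\sigma$. We write $F(x,z)$ for the value of the last node and $f_F(x,z)$ for its truncation to $[-1,1]$.

We identify a network with a string that lists the incoming edges and the type of each node. An edge is stored as a signed fraction in binary, followed by its source. The source is either the index of an input or the number of places back to an earlier node. Nine symbols suffice: two digits, two signs, a fraction bar, two source markers and two node types. The *size* $L(F)$ is the length of the string.

Because nodes are addressed by relative position, concatenating two networks preserves what each computes and adds their sizes. Also, $\sum_Fe^{-3L(F)}\le\sum_{n\ge1}9^ne^{-3n}<1$.

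Given $\eta>0$, the fitted network $\hat F$ is one draw from

$$\rho(F)\ \propto\ \exp\Big(-\eta\sum_{i=1}^N\big(f_F(X^i,Z^i)-Y^i\big)^2-3L(F)\Big),\tag{4}$$

and we write $\hat f=f_{\hat F}$. This is penalized least squares at a positive temperature. The loss makes no reference to the optimization problem.

A fitted network may have narrow spurious dips that attract an exact minimizer. A randomly shifted grid is unlikely to hit them, and a shrinking search region limits the harm when it does.

**Algorithm 1 (Random grid search).** The inputs are a covariate $x$ and a number $A\ge1$. Set $z^{(0)}=0$, $h_j=2^{-j}$ and $J=\lceil\log_2N\rceil$. For $j=1,\dots,J$:

1. Draw $U_j$ uniformly from $[0,h_j)^d$, and let $\Lambda_j=(U_j+h_j\mathbb Z^d)\cap\mathcal Z$.
2. Let $z^{(j)}$ minimize $\hat f(x,\cdot)$ over $\{z\in\Lambda_j:\|z-z^{(j-1)}\|_\infty\le Ah_j\}$.

Return $\hat z(x)=z^{(J)}$.

The search uses at most $(2A+1)^dJ$ evaluations of the network. Let $\Gamma(x,z)=f_*(x,z)-v^*(x)$ denote the optimality gap. We measure performance by

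$$\mathrm{Reg}=\mathbb E\,\Gamma\big(X_0,\hat z(X_0)\big),$$

where the expectation covers the data, the randomness of the method and a fresh covariate $X_0$.

## 4. From Corridors to Optimization Performance

We first show what the fitted network inherits from the objective, and then convert that property into a regret bound. All proofs are in the E-Companion. The first result needs only one assumption.

**Assumption 1 (Bounded i.i.d. samples).** *The samples are independent copies of $(X,Z,Y)\in[-1,1]^{d_X}\times\mathcal Z\times[-1,1]$.*

We write $\mu$ for the distribution of $(X,Z)$.

**Theorem 1 (Corridor theorem).** *Suppose that Assumption 1 holds and $\eta\le1/32$. Fix any two networks $a$ and $b$, and let $\mathcal G$ be the set of points $(x,z)$ at which*

$$a+4\eta(b-a)\ \le\ f_*\ \le\ b-4\eta(b-a).\tag{5}$$

*For every $t>0$, with probability at least $1-e^{-t}$,*

$$\int_{\mathcal G}\operatorname{dist}\big(\hat f,[a,b]\big)^2d\mu\ \le\ 10\,\mu(\mathcal G^c)+\frac{C\big(L(a)+L(b)+\log N\big)+3t}{\eta N},$$

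*where $C$ is a universal constant.*

The idea is as follows. Clipping a network to $[a,b]$ adds a fixed number of symbols, however large the network is. Under (4), clipping therefore cannot reduce the training loss by much. On the other hand, clipping reduces the population loss of any network that leaves the corridor on $\mathcal G$. These two facts must be reconciled without uniform convergence, which would reintroduce the size of $\hat F$. We do so by removing one observation at a time. The resulting selection effect is of order $\eta(b-a)$, apart from terms that can be absorbed, and the margin in (5) offsets it.

For decisions, the useful corridor is narrow near the optimum and wide far from it. To draw it, we need the optimal value and only the order of magnitude of the gap.

**Proposition 1 (Accuracy relative to the gap).** *Suppose that Assumption 1 holds, with $\mathcal Z$ equal to $[-1,1]^d$ or a finite subset of it. Let $\lambda\ge1$ be an integer and $\epsilon\in[1/N,1]$. Suppose that networks $V$ and $H$ of total size at most $s$ satisfy*

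$$|V-v^*|\le\epsilon,\qquad (\Gamma+\epsilon)/\lambda\le H\le\lambda(\Gamma+\epsilon)\tag{6}$$

*on $\mathcal X_0\times\mathcal Z$, where $\mathbb P(X\notin\mathcal X_0)\le\xi$. If $\eta\le1/(48\lambda^2)$, there is a function $u\ge0$, determined by $\hat F$, such that on $\mathcal X_0\times\mathcal Z$*

$$\frac{\Gamma}{2\lambda^2}-5\lambda^2\epsilon-u\ \le\ \hat f-v^*\ \le\ 2\lambda^2\Gamma+5\lambda^2\epsilon+u.\tag{7}$$

*Moreover, for a constant $C_\lambda$ depending only on $\lambda$,*

$$\mathbb E\int u^2d\mu\le10\xi+C_\lambda\frac{s+\log N}{\eta N}.\tag{8}$$

Thus the network may misjudge the gap of a poor decision by a constant factor, but it rarely mistakes that decision for a good one. To use this for continuous decisions, we impose two further conditions.

**Assumption 2 (Exploration).** *For almost every $x$, the distribution of $Z$ given $X=x$ is at least $c_1>0$ times Lebesgue measure on $\mathcal Z$.*

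The historical policy may otherwise depend on $x$ in any measurable way.

**Assumption 3 (Two-sided growth).** *There are $p\ge1$, $0<c_2\le c_3$ and a measurable map $z^*$ into $\mathcal Z$ such that, for almost every $x$ and all $z\in\mathcal Z$,*

$$c_2\|z-z^*(x)\|^p\le\Gamma(x,z)\le c_3\|z-z^*(x)\|^p.$$

The case $p=2$ describes a unique, nondegenerate interior minimum. It holds in Example 1 when the optimal order is interior and the demand density lies between two positive constants on the range of orders. The case $p=1$ describes a kink. The assumption permits discontinuities and any number of local minima.

**Definition 1.** For $\epsilon,\xi\in[0,1]$, an *$(s,\epsilon,\xi)$-sketch* of the solution consists of networks $V,\pi_1,\dots,\pi_d$ of $x$ alone, with total size at most $s$, such that

$$|V(x)-v^*(x)|\le\epsilon\quad\text{and}\quad\|\pi(x)-z^*(x)\|^p\le\epsilon$$

outside a set of covariates of probability at most $\xi$.

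The exceptional set accommodates solutions that jump. Under Assumption 3, a sketch yields the networks required in (6). The next lemma shows that the search tolerates the remainder $u$ in (7).

**Lemma 1.** *Fix $x$ and $\hat f$. Suppose that for some $z^*\in\mathcal Z$, $v\in\mathbb R$, $0<\alpha\le\beta$, $\epsilon'\ge0$ and measurable $u\ge0$,*

$$\alpha\|z-z^*\|_\infty^p-\epsilon'-u(z)\le\hat f(x,z)-v\le\beta\|z-z^*\|_\infty^p+\epsilon'+u(z)$$

*on $\mathcal Z$. Let $I=\int_{\mathcal Z}u^2dz$ and $R=((\beta+4)/\alpha)^{1/p}$. If $A\ge2R+1$, then*

$$\mathbb E\|\hat z(x)-z^*\|_\infty^p\le3(4A)^p\max\big\{\epsilon',\,I^{p/(2p+d)},\,N^{-p}\big\}.$$

We can now state the main result.

**Theorem 2 (Regret is governed by the solution).** *Suppose that Assumptions 1–3 hold. There are positive constants $\eta_0,A_0,C$, depending only on $(p,d,c_1,c_2,c_3)$, with the following property. If $\eta\le\eta_0$ and $A\ge A_0$, then for every $(s,\epsilon,\xi)$-sketch, the fit (4) followed by Algorithm 1 satisfies*

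$$\mathrm{Reg}\le CA^p\left[\epsilon+\Big(\xi+\frac{s+\log^2N}{\eta N}\Big)^{\frac{p}{2p+d}}\right].$$

The method does not use the sketch, so the bound holds for the best one. The covariate dimension enters only through $s$. If the problem constants are unknown, $\eta=1/\log N$ and $A=\log N$ meet the conditions for large $N$, at the price of logarithmic factors.

**Corollary 1.** *Suppose that Assumptions 1–3 hold for a fixed distribution, and fix $\eta\le\eta_0$ and $A\ge A_0$.*

*(i) $\mathrm{Reg}\to0$ as $N\to\infty$.*

*(ii) If $z^*$ is $\gamma$-Hölder and $v^*$ is $p\gamma$-Hölder, as functions of the same $k$ coordinates of $x$, then*

$$\mathrm{Reg}=O\big(N^{-p/(2p+d+k/\gamma)}\log^{3/2}N\big).$$

For $p=2$, $\gamma=1$ and $k=d_X$, the exponent is $2/(4+d+d_X)$. For comparison, a twice differentiable objective has the usual rate $\delta_N=N^{-4/(4+d+d_X)}$. Inserting it into the fixed-covariate bound of Chen et al. (2023) gives an exponent that is smaller by the factor $d_X+d+2$.

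Discrete decisions, such as staffing levels, need neither Assumption 3 nor the grid search.

**Corollary 2.** *Let $\mathcal Z$ be finite, and suppose that each decision has conditional probability at least $c_0>0$. Under the hypotheses of Proposition 1, the exact minimizer of $\hat f(X_0,\cdot)$ satisfies*

$$\mathrm{Reg}\le C'_\lambda\left[\epsilon+c_0^{-1/2}\Big(\xi+\frac{s+\log N}{\eta N}\Big)^{1/2}\right],$$

*where $C'_\lambda$ depends only on $\lambda$.*

**Remark 1.** Lemma 1 also applies to an arbitrary fit, with $u=|\hat f-f_*|$. Under Assumptions 1–3, it converts any generalization bound $\delta_N$ into regret $O(\delta_N^{p/(2p+d)}+N^{-p})$. Theorem 2 replaces $\delta_N$ by a quantity that can vanish when $\delta_N$ does not. □

## 5. Optimality and the Role of Sampling

We next compare the framework with all possible methods. Let $\mathcal P(s,\epsilon)$ be the set of distributions that satisfy Assumptions 1–3 and have an $(s,\epsilon,0)$-sketch. The conditions on the constants below ensure that this class contains our construction.

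**Theorem 3 (Lower bounds).** *Let $d_X\ge1$, $c_1\le2^{-d}/3$, $c_2\le(2\sqrt d)^{-p}/12$ and $c_3\ge3c_2$. There are $c,C>0$, depending only on $(p,d,c_2)$, such that the following hold whenever $C\log N\le s\le N$ and $1/N\le\epsilon\le1$.*

*(i) Every decision method, randomized or not, satisfies*

$$\sup_{\mathcal P(s,\epsilon)}\mathrm{Reg}\ge c\big[\epsilon+(s/N)^{p/(2p+d)}\big].$$

*(ii) Every estimator $\tilde f$ of the objective satisfies*

$$\sup_{\mathcal P(s,\epsilon)}\mathbb E\int(\tilde f-f_*)^2d\mu\ge c.$$

When also $s\ge\log^2N$, Theorems 2 and 3 match up to a constant factor. The fit-and-search method is then rate-optimal for decisions on a class where its fitting target cannot be learned.

The construction has two further consequences. For $p=2$, the hard objectives are exactly quadratic in $z$, so more smoothness in the decision would not improve the rate. In addition, the term $\epsilon$ is forced by instances whose optimal decision is one of two constants. Taking $\epsilon=1$ shows that a simple optimal policy alone does not permit uniformly vanishing regret. The condition on the optimal value therefore cannot be dropped from Definition 1.

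One might expect the minimizer of the penalized loss to behave like a draw from (4). A toy model shows that closure under clipping does not guarantee this.

**Example 4 (Minimizing Versus Sampling).** Let $\mu$ be uniform on $N$ points and let $Y$ be an independent fair sign, so that $f_*=0$. Take as models the $2^N$ functions with values $\pm1/2$, together with a separate copy of each one clipped to zero. Give all models the same penalty.

About $N/e$ points are observed exactly once, so the best unclipped model beats zero in training loss by at least about $N/e-N/4$. With high probability the minimizer therefore has squared error $1/4$. For a Gibbs draw, the proof of Theorem 1 applies with $a=b=0$ and $\kappa=\log2$, since clipping is two-to-one. The draw has expected squared error $O(1/(\eta N))$. □

## 6. Practical Considerations and Concluding Remarks

Our results suggest that poor predictive accuracy is not, by itself, a reason to reject a fitted objective. Under two-sided growth and sufficient exploration, errors at poor decisions can be as large as a fixed multiple of their gaps. The Gibbs fit keeps to this tolerance without being told which decisions are poor.

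The guarantees have limits. We know of no efficient way to sample from (4), and we prove nothing about a fixed architecture trained by stochastic gradient descent. For continuous decisions, the bound concerns Algorithm 1 and not the exact minimizer of the network. Regret is averaged over covariates, whereas Chen et al. (2023) treat a given covariate under different assumptions. The search cost is exponential in $d$. The rate also deteriorates with $d$, although Theorem 3 shows that this is unavoidable in our setting.

It remains open whether an efficiently trainable network satisfies the corridor theorem. By the proofs of Proposition 1 and Theorem 2, any fitting method that does would inherit the same regret bound.

# E-Companion

## EC.1. Proofs of the Upper Bounds

**Proof of Theorem 1.** Put $\xi=\mu(\mathcal G^c)$ and $q=e^{4\eta}\le e^{1/8}$. For a network $F$, let $\phi_F$ be the truncation to $[-1,1]$ of

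$$F-(F-b)^++(a-F)^+.$$

On $\mathcal G$, condition (5) implies $a\le f_*\le b$. The intervals $[a,b]$ and $[-1,1]$ then intersect, so the projections onto them commute. Hence, on $\mathcal G$, $\phi_F$ is the point of $[a,b]$ nearest to $f_F$. Define

$$u_F=|f_F-\phi_F|,\qquad D(F)=\int_{\mathcal G}u_F^2\,d\mu,$$

$$\Delta_i(F)=\big(f_F(X^i,Z^i)-Y^i\big)^2-\big(\phi_F(X^i,Z^i)-Y^i\big)^2.$$

We must bound $D(\hat F)$.

*Step 1: clipping gains little on the sample.* Form a network $TF$ by appending to $F$ the networks $a$ and $b$, the two nodes $\sigma(2N(F-b))$ and $\sigma(2N(a-F))$, and the output node

$$F-\frac{\sigma(2N(F-b))}{2N}+\frac{\sigma(2N(a-F))}{2N}.$$

The appended string does not depend on $F$, so $T$ is injective. Its length is $\ell=O(L(a)+L(b)+\log N)$.

By (3), $|f_{TF}-\phi_F|\le1/N$ everywhere. The total training losses of $f_{TF}$ and $\phi_F$ therefore differ by at most $4$. With $\kappa=3\ell+1$, every data set satisfies

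$$\sum_F\rho(F)\,e^{\eta\sum_i\Delta_i(F)}\le e^{3\ell+4\eta}\sum_F\rho(TF)\le e^\kappa.\tag{EC.1}$$

*Step 2: the influence of one observation.* Fix $i$ and condition on all other observations. Let $\rho_i$ be the distribution (4) computed without observation $i$. At a point $(x,z)$, define for $y\in[-1,1]$

$$r_F(y)=\frac{e^{-\eta(f_F-y)^2}}{\sum_G\rho_i(G)e^{-\eta(f_G-y)^2}}.$$

Then $\rho(F)=\rho_i(F)\,r_F(Y^i)$, with $r_F$ evaluated at $(X^i,Z^i)$. We have $1/q\le r_F\le q$ and $\sum_G\rho_i(G)r_G=1$. Differentiating,

$$r_F'(y)=2\eta\,r_F(y)\sum_G\rho_i(G)\,r_G(y)\,(f_F-f_G).$$

Suppose that $(x,z)\in\mathcal G$. Write $w=b-a$ and $\bar u=\sum_G\rho_i(G)u_G$. Since $|f_F-f_G|\le u_F+w+u_G$,

$$|r_F'(y)|\le2\eta q\,(u_F+w+q\bar u).\tag{EC.2}$$

Given $(X^i,Z^i)=(x,z)$, expand

$$\Delta_i(F)=\big[u_F^2+2(f_F-\phi_F)(\phi_F-f_*)\big]-2(f_F-\phi_F)(Y^i-f_*).$$

By (5), the term in square brackets is at least $u_F^2+8\eta wu_F$. The variable $Y^i-f_*$ has conditional mean zero and conditional variance at most one. Hence, in conditional expectation,

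$$\big|\mathbb E[r_F(Y^i)(Y^i-f_*)]\big|=\big|\mathbb E[(r_F(Y^i)-r_F(f_*))(Y^i-f_*)]\big|\le\sup_y|r_F'(y)|.$$

Together with (EC.2), this gives

$$\mathbb E[r_F\Delta_i(F)\mid x,z]\ge\frac{u_F^2+8\eta wu_F}{q}-4\eta q\,u_F(u_F+w+q\bar u).$$

The coefficient of $wu_F$ is $\eta(8/q-4q)\ge0$, so that term can be dropped. Next,

$$2u_F\bar u\le u_F^2+\sum_G\rho_i(G)u_G^2.$$

For $\eta\le1/32$, we have $1/q-4\eta q-2\eta q^2\ge3/5$ and $2\eta q^2\le1/10$. Therefore, on $\mathcal G$,

$$\mathbb E[r_F\Delta_i(F)\mid x,z]\ge\tfrac35u_F^2-\tfrac1{10}\sum_G\rho_i(G)u_G^2.$$

Outside $\mathcal G$, we use $r_F\Delta_i(F)\ge-4q\ge-5$. Writing $\mathbb E_i$ for expectation over observation $i$, we obtain

$$\mathbb E_i[r_F\Delta_i(F)]\ge\tfrac35D(F)-\tfrac1{10}\sum_G\rho_i(G)D(G)-5\xi.\tag{EC.3}$$

*Step 3: the tail bound.* Fix $\tau>10\xi$. Let $\mathcal B=\{F:D(F)\ge\tau\}$, which is a nonrandom set, and let $P=\mathbb P(\hat F\in\mathcal B)$. We may assume $P>0$. The mean of $D$ over an upper level set is at least its overall mean, so

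$$\rho_i(\mathcal B)\sum_G\rho_i(G)D(G)\le\sum_{F\in\mathcal B}\rho_i(F)D(F).$$

Multiply (EC.3) by $\rho_i(F)$, sum over $\mathcal B$, and average over the other observations. Using $\rho\le q\rho_i$ in the last step,

$$\mathbb E\big[\mathbf 1\{\hat F\in\mathcal B\}\Delta_i(\hat F)\big]\ge\mathbb E\sum_{F\in\mathcal B}\rho_i(F)\big(\tfrac12D(F)-5\xi\big)\ge\frac{\tau-10\xi}{2q}\,P.$$

Now sum over $i$ and apply Jensen's inequality conditionally on $\hat F\in\mathcal B$. By (EC.1) and $2q<3$,

$$e^\kappa\ge\mathbb E\big[\mathbf 1\{\hat F\in\mathcal B\}e^{\eta\sum_i\Delta_i(\hat F)}\big]\ge P\exp\big(\eta N(\tau-10\xi)/3\big).$$

The choice $\tau=10\xi+3(\kappa+t)/(\eta N)$ yields $P\le e^{-t}$. □

**Proof of Proposition 1.** Choose a power of two $\bar\epsilon\in[\epsilon,2\epsilon]$, and set

$$a=V+\frac{H}{2\lambda}-2\bar\epsilon,\qquad b=V+2\lambda H.$$

These are networks of size $O(s+\log N+\log\lambda)$. Write $W=\Gamma+\epsilon$. On $\mathcal X_0\times\mathcal Z$, (6) gives

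$$f_*-a\ge\Gamma-\epsilon-W/2+2\epsilon=W/2,$$

$$b-f_*\ge-\epsilon+2W-\Gamma=W,$$

$$b-a\le2\lambda^2W+4\epsilon\le6\lambda^2W.$$

Thus $4\eta(b-a)\le W/2$, and (5) holds on $\mathcal X_0\times\mathcal Z$.

Let $u=\operatorname{dist}(\hat f,[a,b])$ on that set and $u=0$ elsewhere. Integrating the tail bound of Theorem 1 gives (8). For (7), combine $a-u\le\hat f\le b+u$ with

$$a-v^*\ge\frac{\Gamma}{2\lambda^2}-5\epsilon,\qquad b-v^*\le2\lambda^2\Gamma+3\lambda^2\epsilon.\qquad\square$$

**Proof of Lemma 1.** Let $h=\max\{(\epsilon')^{1/p},I^{1/(2p+d)},1/N\}$. The claim is trivial if $h\ge1$. Otherwise, let $j_0$ be the largest integer with $h_{j_0}\ge h$. Then $0\le j_0\le J$ and $h_{j_0}<2h$.

Call stage $j\in\{1,\dots,j_0\}$ *good* if $u\le h_j^p$ on $\Lambda_j$, and *bad* otherwise. The uniform shift gives $\mathbb E\sum_{z\in\Lambda_j}u(z)^2=Ih_j^{-d}$. By Markov's inequality, stage $j$ is bad with probability at most $Ih_j^{-2p-d}$.

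We claim that $\|z^{(j)}-z^*\|_\infty\le Rh_j$ whenever stages $1,\dots,j$ are good. This holds for $j=0$ because $R\ge1$. For the inductive step, take $z'\in\Lambda_j$ with $\|z'-z^*\|_\infty\le h_j$. Then

$$\|z'-z^{(j-1)}\|_\infty\le(1+2R)h_j\le Ah_j,$$

so $z'$ is a candidate at stage $j$. Since $\epsilon'\le h_j^p$,

$$\alpha\|z^{(j)}-z^*\|_\infty^p-2h_j^p\le\hat f(x,z^{(j)})-v\le\hat f(x,z')-v\le(\beta+2)h_j^p,$$

which proves the claim.

Whatever happens after stage $j$, the search moves by at most $A\sum_{l>j}h_l\le Ah_j$. If the first bad stage is $j$, the final error is therefore at most $(R+A)h_{j-1}\le4Ah_j$. If no stage up to $j_0$ is bad, the error is at most $4Ah$. Consequently,

$$\mathbb E\|\hat z(x)-z^*\|_\infty^p\le(4A)^p\Big(h^p+I\sum_{j=1}^{j_0}h_j^{-p-d}\Big)\le(4A)^p\big(h^p+2Ih^{-p-d}\big)\le3(4A)^ph^p.\qquad\square$$

**Proof of Theorem 2.** In this proof, $C$ and the constants implied by $\asymp$ and $O(\cdot)$ depend only on $(p,d,c_1,c_2,c_3)$. The second term of the claimed bound is at least $1/N$, so we may assume $\epsilon\ge1/N$. Let $\mathcal X_0$ be the set of covariates at which the sketch inequalities and Assumptions 2 and 3 hold. Then $\mathbb P(X\notin\mathcal X_0)\le\xi$.

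We first construct the network $H$ of (6). On $\mathcal X_0\times\mathcal Z$, the quantity

$$t=\frac1{3d}\sum_{k=1}^d\big[(z_k-\pi_k(x))^++(\pi_k(x)-z_k)^+\big]$$

lies in $[0,1]$, and $t\asymp\|z-\pi(x)\|$. The triangle inequality and Assumption 3 give

$$t^p+\epsilon\asymp\|z-z^*(x)\|^p+\epsilon\asymp\Gamma+\epsilon.$$

Let $g$ interpolate linearly between $g(0)=0$ and the values $g(2^{-j})=2^{-\lceil jp\rceil}$, $0\le j\le J$. Then $g(t)\asymp t^p$ on $[2^{-J},1]$. Below $2^{-J}$, both functions lie in $[0,1/N]$. With a power of two $\bar\epsilon\in[\epsilon,2\epsilon]$, it follows that

$$H_0:=g(t)+\bar\epsilon\asymp\Gamma+\epsilon.$$

The slopes of $g$ lie in $[0,2]$. On $[0,1]$, $g$ is therefore a combination of $J+1$ shifted positive parts, with coefficients that have absolute value at most $2$ and $O(\log N)$ digits.

Obtain $H$ from $H_0$ by replacing every positive part by $\sigma(Q\,\cdot)/Q$, with $Q=8(J+1)N$. By (3), the value of $t$ changes by at most $1/Q$, and each positive part in $g$ changes by at most $2/Q$. Hence

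$$|H-H_0|\le4(J+1)/Q=1/(2N)\le H_0/2.$$

So (6) holds with a constant integer $\lambda$, and $L(V)+L(H)\le C(s+\log^2N)$.

Set $\eta_0=1/(48\lambda^2)$ and apply Proposition 1. For each $x\in\mathcal X_0$, inequality (7) supplies the hypothesis of Lemma 1, with

$$\alpha=\frac{c_2}{2\lambda^2},\qquad\beta=2\lambda^2c_3d^{p/2},\qquad\epsilon'=5\lambda^2\epsilon.$$

Set $A_0=2R+1$ and $I(x)=\int_{\mathcal Z}u(x,z)^2dz$. Averaging over the random grids gives

$$\mathbb E\big[\Gamma(x,\hat z(x))\mid\hat F\big]\le CA^p\big(\epsilon+I(x)^{p/(2p+d)}\big).$$

By Assumption 2 and (8),

$$\mathbb E\,I(X_0)\le\frac1{c_1}\mathbb E\int u^2d\mu\le C\Big(\xi+\frac{s+\log^2N}{\eta N}\Big).$$

Jensen's inequality now bounds the contribution of $\mathcal X_0$ as claimed. The remaining covariates contribute at most $2\xi\le2\xi^{p/(2p+d)}$. □

**Proof of Corollary 1.** We use the following consequence of Schmidt-Hieber (2020, Theorem 5). For $\delta\in(0,1/2)$, a fixed $\gamma$-Hölder function on $[0,1]^k$ is uniformly within $\delta$ of a ReLU network with depth $O(\log(1/\delta))$ and $n=O(\delta^{-k/\gamma}\log(1/\delta))$ nonzero parameters, all in $[-1,1]$. An affine change of inputs transfers this to $[-1,1]^k$.

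Round these parameters to multiples of $1/Q$, and replace each ReLU by $\sigma(Q\,\cdot)/Q$. Each layer enlarges node values and inherited errors by a factor of at most $n+2$. The output therefore changes by at most $(n+2)^{O(\log(1/\delta))}/Q$. This is at most $\delta$ for an integer $Q$ with $\log Q=O(\log^2(1/\delta))$. The resulting network has error at most $2\delta$ and size $O(\delta^{-k/\gamma}\log^3(1/\delta))$.

For (ii), apply this to $v^*$ with accuracy $\epsilon$, and to each coordinate of $z^*$ with accuracy $\epsilon^{1/p}/\sqrt d$. We obtain an $(s,\epsilon,0)$-sketch with $s=O(\epsilon^{-k/(p\gamma)}\log^3(1/\epsilon))$. Take $\epsilon=N^{-p/(2p+d+k/\gamma)}$ in Theorem 2.

For (i), fix $\epsilon,\xi\in(0,1)$. By Lusin's theorem, $(z^*,v^*)$ agrees with a continuous map outside a set of probability at most $\xi$. Approximate that map uniformly by polynomials, and the polynomials by networks. This gives an $(s,\epsilon,\xi)$-sketch with finite $s$. In Theorem 2, let $N\to\infty$ and then $\epsilon,\xi\to0$. □

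**Proof of Corollary 2.** For $x\in\mathcal X_0$, apply (7) at the minimizer $\hat z$ of $\hat f(x,\cdot)$ and at a true minimizer. This gives

$$\frac{\Gamma(x,\hat z)}{2\lambda^2}\le10\lambda^2\epsilon+2\max_zu(x,z).$$

Moreover, $\mathbb E\max_zu(X_0,z)^2\le c_0^{-1}\mathbb E\int u^2d\mu$. Use (8) and Jensen's inequality, and add $2\xi$ for the covariates outside $\mathcal X_0$. □

## EC.2. Proof of the Lower Bounds

**Proof of Theorem 3.** We let a hidden sign, which varies irregularly with the covariate, affect both the cost curve and the historical policy. Averaging over this sign conceals the location of the optimum.

*Step 1: two cost profiles.* Let $h\le1$ be a power of two, let $\nu\in[0,1]$, and let $e_1$ be the first unit vector. Define

$$g_\pm(z)=\|z\mp he_1\|^p+\nu,\qquad S=\big\{z\in\mathcal Z:|g_+-g_-|\le\tfrac12\min(g_+,g_-)\big\}.$$

Both profiles are positive on $S$. Put $\psi_\pm=(g_\mp-g_\pm)/g_\pm$ on $S$ and $\psi_\pm=0$ elsewhere. Then $|\psi_\pm|\le1/2$, and

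$$(2+\psi_+)g_+=g_++g_-=(2+\psi_-)g_-\quad\text{on }S.\tag{EC.4}$$

Let $C_0=8p\,3^{p-1}$ and $C_1=(C_0+1)^p$. If $\|z\|\ge C_0h$, then

$$|g_+-g_-|\le2hp\,(3\|z\|/2)^{p-1}\le\tfrac12(\|z\|/2)^p\le\tfrac12\min(g_+,g_-),$$

so $z\in S$. If $\|z\|<C_0h$, then $|g_+-g_-|\le C_1h^p$. In particular, $S=\mathcal Z$ whenever $\nu\ge2C_1h^p$.

*Step 2: the distributions.* Take positive integers $m\le N$ and $M$. Let the first coordinate of $X$ be uniform on the $mM$ points

$$\frac km-\frac{l}{4mNM},\qquad1\le k\le m,\quad1\le l\le M,$$

and let the other coordinates be zero. We call $k$ the *group* of the point.

Assign a sign $\tau_k$ to each group and a sign $\omega_x$ to each point. For $x$ in group $k$, write $g=g_{\tau_k}$ and $\psi=\psi_{\tau_k}$, and let $\bar\psi$ be the uniform average of $\psi$ over $\mathcal Z$. Given $X=x$, let $Z$ have density

$$\frac{1+\omega_x\psi(z)}{1+\omega_x\bar\psi}$$

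with respect to the uniform distribution. Let $Y\in\{-1,1\}$ have conditional mean

$$f_*(x,z)=c_2(2+\omega_x)\,g(z).$$

The density is at least $1/3$, and $0\le f_*\le6c_2(2\sqrt d)^p\le1/2$. Assumptions 1–3 therefore hold, with $z^*(x)=\tau_khe_1$ and $0\le v^*(x)\le\nu$.

*Step 3: a short sketch.* Set $\tau_{-1}=\tau_0=0$ and $w_k=\tau_{k+1}-2\tau_k+\tau_{k-1}$, so that $|w_k|\le4$. The function

$$\varphi(x_1)=\sum_{k=0}^{m-1}w_k(mx_1-k)^+$$

is $2m$-Lipschitz and equals $\tau_k$ at $k/m$. It is thus within $1/(2N)$ of $\tau_k$ on group $k$.

Let $Q=8mN$ and $T_k=Q(mx_1-k)$, and define

$$\pi_1=\frac hQ\sum_{k=0}^{m-1}w_k\sigma(T_k).$$

By (3), $|\pi_1-\tau_kh|\le1/N$ on group $k$.

To implement $\pi_1$, compute $T_k=2T_{k-1}-T_{k-2}$ for $k\ge2$ and keep a running sum. Each such index takes $O(1)$ symbols, because its weights and offsets are bounded integers. Take $V$ and the other coordinates of $\pi$ to be zero. If $\nu\le\epsilon$, this is a sketch with accuracy $\epsilon$, no exceptional set, and size $O(m+\log N+\log(1/h))$. The size does not depend on $M$.

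*Step 4: averaging over the signs.* Draw the $\tau_k$ independently and uniformly. Given them, draw the $\omega_x$ independently, with $\mathbb P(\omega_x=1)=(1+\bar\psi)/2$. Consider the $N$ observations together with a fresh pair $(X_0,Z_0)$.

Except with probability at most $(N+1)^2/M$, the $N+1$ covariates are distinct. On that event, the experiment has the same law as an *ideal* one in which $\omega$ is drawn anew for each observation. The losses below are bounded and $M$ is arbitrarily large. It therefore suffices to bound the average risk in the ideal experiment.

In that experiment, given $\tau$ and $X$, the pair $(\omega,Z)$ has density $(1+\omega\psi(z))/2$. Hence $Z$ is uniform, and

$$\mathbb E[\omega\mid\tau,X,Z]=\psi(Z),\qquad\mathbb E[Y\mid\tau,X,Z]=c_2\big(2+\psi(Z)\big)g(Z).$$

By (EC.4), flipping $\tau_k$ changes the conditional law of $Y$ only when $X$ is in group $k$ and $Z\notin S$. This event has probability at most $(C_0h)^d/m$. On it, the two means differ by at most $2c_2C_1h^p$.

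For two laws on $\{-1,1\}$ with means in $[0,1/2]$, the Kullback–Leibler divergence is at most $4/3$ times the squared difference of the means. Flipping $\tau_k$ thus changes the law of the whole sample by a divergence of at most

$$C_2Nh^{2p+d}/m,\tag{EC.5}$$

where $C_2\ge1$ depends only on $(p,d,c_2)$. The divergence is zero if $S=\mathcal Z$.

Suppose that the divergence is at most $1/2$. By Pinsker's inequality, every guess of $\tau_k$ then errs with probability at least $1/4$, even if the other group signs are revealed. The sign of the first coordinate of a decision is such a guess for the group of $X_0$, and a wrong guess costs at least $c_2h^p$. Hence the average regret is at least

$$c_2h^p/4.\tag{EC.6}$$

*Step 5: part (i).* We make two choices of the parameters.

First take $\nu=0$ and $m=\lfloor s/C_3\rfloor$. Let $h$ be the largest power of two for which (EC.5) is at most $1/2$. Then $h\le1$ and $\log(1/h)=O(\log N)$. Choose $C_3$ large, and then the constant $C$ of the theorem large. We then have $m\ge1$, and the sketch of Step 3 has size at most $s$. By (EC.6), the worst-case regret is at least a constant times $(s/N)^{p/(2p+d)}$.

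Next take $\nu=\epsilon$ and $m=1$. Let $h$ be the largest power of two with $2C_1h^p\le\epsilon$. The sketch again has size at most $s$, and now $S=\mathcal Z$. By (EC.6), the worst-case regret is at least a constant times $\epsilon$.

The larger of the two bounds is at least half their sum, which proves (i).

*Step 6: part (ii).* Use the first choice of parameters. We may assume $|\tilde f|\le1$, since truncation does not increase the error.

In the ideal experiment, condition on $\tau$, the sample and $(X_0,Z_0)$. The sign $\omega$ attached to the fresh pair has conditional variance $1-\psi(Z_0)^2\ge3/4$. Every prediction of $c_2(2+\omega)g(Z_0)$ therefore has mean squared error at least

$$\tfrac34c_2^2\,\mathbb E\,g(Z_0)^2\ge\tfrac38c_2^2\,4^{-p}.$$

The last inequality holds because the first coordinates of $Z_0$ and $z^*(X_0)$ differ by at least $1/2$ with probability at least $1/2$. This proves (ii). □
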